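# Separating Offline Reinforcement Learning and Learning from Observations: The Optimal Competitive Ratio under True-Reward Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy learning from observations (PLfO) combines a dataset that has actions but no rewards with a dataset that has rewards but no actions. MAHALO (Li et al., 2023) can compete with a policy covered by both, provided that its critic class is Bellman complete for *every* reward hypothesis. Offline reinforcement learning needs completeness only for the *true* reward. We determine what this weaker condition allows in PLfO.

Suppose that the classes are realizable, the critic class contains zero, and both datasets cover the comparator with known density-ratio bounds, the bound for the dynamics data being $C$. The largest fraction of the comparator's return that can be guaranteed from a number of transitions independent of the number of states is then exactly

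$$
\kappa(C)=\begin{cases}9/(C+8), & 1\le C\le 4,\\ (2\sqrt C-1)/C, & C\ge 4.\end{cases}
$$

Exceeding this fraction can require $\Omega(\sqrt{|\mathcal S|})$ transitions, or a number of trajectories exponential in the horizon. The lower bound also applies to offline imitation from observations. The matching algorithm is randomized and not computationally efficient, and its error decays as $\tilde O(n^{-1/3})$.

## 1 Introduction

Offline reinforcement learning (RL) learns from records $(s,a,r,s')$. Li et al. (2023) introduced offline PLfO, where the learner instead holds a dynamics dataset $\{(s,a,s')\}$ and a separate reward dataset $\{(s,r,s')\}$. Since the reward data has no actions, rewards are functions of $(s,s')$. This formulation contains both offline RL and offline imitation learning from observations (ILfO). Their algorithm, MAHALO, has guarantees that closely resemble those of pessimistic offline RL (Xie et al., 2021; Cheng et al., 2022).

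The assumptions, however, differ by one quantifier. In offline RL, the critic class must contain the Bellman backups under the true reward. MAHALO asks for the backups under all reward hypotheses, including wrong ones. A wrong reward can depend on features of the next state that are irrelevant to the task, and the critic is then required to predict those features. It is natural to ask whether a better algorithm could drop this requirement.

We show that none can, and we find the exact loss (Table 1).

**Table 1.** Fraction of a covered comparator's return that is guaranteed up to statistical error, with no dependence on the number of states.

| Setting | Completeness assumed for | Fraction |
|---|---|---|
| Offline RL (Xie et al., 2021) | the true reward | $1$ |
| Offline PLfO (Li et al., 2023, Theorem D.1) | every reward hypothesis | $1$ |
| Running the behavioral policy | nothing | $1/C$ |
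| Offline PLfO (this paper) | the true reward, with $0\in\mathcal F$ | $\kappa(C)$, which is optimal |

We make two contributions. The first is a lower bound (Theorem 3.3). It holds with a linear critic class and with reward data generated by the comparator itself. When $\sqrt C$ is an integer greater than one, the dynamics data covers every policy and the comparator is optimal, yet no learner improves appreciably on the behavioral policy. Already at $C=4$, a problem that is solved by one expert trajectory with actions needs exponentially many trajectories without them.

The second is an algorithm that attains $\kappa(C)$ for every $C\ge1$ (Theorem 4.1). It hedges between reward hypotheses that it cannot tell apart. For large $C$ it secures about $2/\sqrt C$ of the comparator's return, where coverage alone gives $1/C$. Appendix A discusses earlier work, and Appendices B and C contain the proofs.

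## 2 Preliminaries

**Markov decision process.** We consider a finite MDP with transition kernel $P$, initial distribution $d_0$, discount $\gamma\in(0,1)$ and reward $R:\mathcal S\times\mathcal S\to[0,1]$. Action sets may depend on the state. Let $V=1/(1-\gamma)$. A policy $\pi$ has return $J(\pi)$, action-value function $Q^\pi$ and normalized discounted occupancy $d^\pi$. We write

$$
\bar g(s,a)=\mathbb E[g(s,s')\mid s,a],\qquad (\mathcal P^\pi f)(s,a)=\gamma\,\mathbb E[f(s',\pi)\mid s,a],
$$

where $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. For any policies $\pi,\pi'$, telescoping gives

$$
\mathbb E_{d^{\pi'}}[f(s,\pi)-\mathcal P^\pi f(s,a)]=(1-\gamma)f(d_0,\pi).\tag{1}
$$

**Offline PLfO.** The dynamics dataset $\mathcal D_{\mathcal A}$ has $n$ independent samples $(s,a,s')$. Here $(s,a)$ follows the occupancy of a behavioral policy, and $s'\sim P(\cdot|s,a)$. Both that policy and its occupancy are denoted $\mu$. The reward dataset $\mathcal D_R$ has $m$ independent samples $(s,R(s,s'),s')$ with $(s,s')\sim\nu$.

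**Function classes.** The learner has a finite policy class $\Pi$, a finite class $\mathcal G$ of $[0,1]$-valued rewards, and a possibly infinite class $\mathcal F$ of $[0,V]$-valued critics.

## 3 Offline PLfO under True-Reward Completeness

We first state the problem and compare it with earlier formulations. We then describe a scenario in which it is hard.

### 3.1 Problem Formulation

**Assumption 3.1 (Realizability and true-reward completeness).** We have $\mu\in\Pi$, $R\in\mathcal G$ and $0\in\mathcal F$. For all $\pi\in\Pi$ and $f\in\mathcal F$,

$$
Q^\pi\in\mathcal F,\qquad \inf_{f'\in\mathcal F}\|f'-\bar R-\mathcal P^\pi f\|_{2,\mu}=0.\tag{2}
$$

**Definition 3.2 (Coverage).** A policy $\pi$ is *$(C,C_R)$-covered* if, everywhere,

$$
d^\pi(s,a)\le C\mu(s,a),\qquad \sum_a d^\pi(s,a)P(s'|s,a)\le C_R\,\nu(s,s').
$$

We seek the largest $\kappa$ for which a learner can ensure $\mathbb E J(\hat\pi)\ge\kappa J(\pi^\star)-\epsilon$ for all covered $\pi^\star\in\Pi$. The sample size may depend polynomially on $C$, $C_R$, $V$, $1/\epsilon$ and the statistical complexity of the classes. It may not depend on $|\mathcal S|$.

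### 3.2 Relation to Existing Formulations

**Offline RL.** Condition (2) is the standard assumption of pessimistic offline RL. The additional condition $0\in\mathcal F$ holds for linear classes and ordinary neural networks. Only the upper bound needs it.

**MAHALO.** Assumption 4.1 of Li et al. (2023) requires the infimum in (2) to vanish with $\bar R$ replaced by $\bar g$, for every $g\in\mathcal G$. Their Theorem D.1, for absolute pessimism, then gives suboptimality $\tilde O(n^{-1/3}+m^{-1/3})$ against a covered policy. This is the guarantee that we show cannot be extended. Their Theorem 4.3, for relative pessimism, also pays for reward error on $\mu$. Our hard instances have reward data that covers the comparator but not all of $\mu$.

**Rewards that ignore the next state.** Under Assumption 3.1, $\mathcal P^\pi f$ is the difference of the backups of $f$ and of $0$, so it can be learned by regression. If $g$ depends only on the current state, then $\bar g=g$ is known as well. The difficulty therefore comes from rewards defined on transitions: the mean of a wrong reward need not lie in any small known class.

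### 3.3 A Hard Scenario

The agent first chooses one of two halves, $+$ or $-$, of a large set of states, and lands uniformly in that half. The learner is not told which states form which half. The agent then pulls one of two arms.

Arm $a$ leads either to a shared outcome $o_\star$ or to its own outcome $o_a$. The shared outcome pays 1, and $o_a$ pays 1 if $a$ is the good arm and 0 otherwise. The good arm reaches $o_\star$ exactly from the $+$ half, while the bad arm tosses a fair coin. The mean rewards are thus $1$ and $1/2$ in every state, and a critic can ignore the halves.

The expert chooses $+$ and the good arm, so $o_\star$ is the only outcome in the reward data. The behavioral policy acts uniformly, so each arm reaches $o_\star$ half of the time in the dynamics data. Until one of the many states appears twice, nothing distinguishes the arms, and the learner obtains $3/4=\kappa(4)$ of the expert's return.

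The next theorem extends this example to all $C$ and to trajectory data.

**Theorem 3.3 (Lower bound).** *Fix $C>1$, $\gamma,\eta\in(0,1)$ and integers $L,N\ge1$. There is a finite family of problems with the following properties.*

1. *The problems share $O(LN+1/\eta)$ states, classes $\mathcal G$ and $\Pi$ of size $O(1/\eta)$, and a bounded linear class $\mathcal F$ of dimension $O(L+1/\eta)$.*
2. *Each satisfies Assumption 3.1. Its reward data is generated by a $(C,1)$-covered policy $\pi^\star\in\Pi$ with $J(\pi^\star)\ge\frac34\gamma^{L+1}$.*
3. *Every learner, even one that outputs randomized history-dependent policies, satisfies on some problem*

$$
\frac{\mathbb E J(\hat\pi)}{J(\pi^\star)}\le\kappa(C)+\eta+\frac{L(n+m+1)^2}{N}.\tag{3}
$$

*If the datasets consist of $n$ whole reward-free trajectories of $\mu$ and $m$ whole action-free trajectories of $\pi^\star$, then (3) holds with an extra term $n2^{-L}$.*

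*If $C\le4$ or $\sqrt C$ is an integer, the term $\eta$ can be dropped, with $\sqrt C$ replacing $1/\eta$ in item 1, and then $J(\mu)=\kappa(C)J(\pi^\star)$. If $\sqrt C$ is an integer, then in addition $\pi^\star$ is optimal and $d^\pi\le C\mu$ for every policy $\pi$.*

All reward hypotheses in the family agree on the transitions of $\pi^\star$. The labels carry no information, so the theorem is also a lower bound for offline ILfO.

**Corollary 3.4 (Offline ILfO).** *Let $\gamma\ge1/2$. Consider problems that satisfy Assumption 3.1 and have two reward hypotheses, at most two actions per state, an optimal deterministic expert of return at least $1/4$, and $d^\pi\le4\mu$ for all $\pi$. Guaranteeing $4/5$ of the expert's return in expectation requires $\Omega(\sqrt{|\mathcal S|})$ transitions. On sufficiently large state spaces it requires $\Omega(2^{1/(1-\gamma)})$ trajectories.*

## 4 Calibrated Hedging

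We now give a learner that meets the lower bound. Throughout, $\kappa=\kappa(C)$ and

$$
t=\begin{cases}8/(C+8), & C\le4,\\ \sqrt C/(2\sqrt C-1), & C\ge4.\end{cases}
$$

### 4.1 Solution Concept

Like MAHALO, we use a version space. Each of our hypotheses names a reward $g$, a candidate $r$ for its mean, a comparator policy, and weights on the dynamics data that represent the comparator's occupancy. A hypothesis is kept if *1)* the weights are consistent with the policy, *2)* all plausible rewards agree under the weights, and *3)* $r$ is calibrated for $g$, both with and without the weights.

Wrong hypotheses can pass these tests, but the tests limit how much they disagree. For intuition, suppose that $K$ hypotheses each promise return 1, using disjoint sets of state-action pairs of data mass $1/K$. By coverage, the comparator's transitions make up at least a $K/C$ share of its set. All rewards agree on that share, so calibration forces every hypothesis to value the set at $K/C$ or more. A uniform mixture of the $K$ policies then earns

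$$
\frac1K+\Big(1-\frac1K\Big)\frac KC\ \ge\ \frac{2\sqrt C-1}{C}.
$$

The proof has to handle arbitrary overlaps and values, using few enough tests that they all concentrate.

### 4.2 Model-Free Realization

Fix $\delta\in(0,1)$ and a smallest $1/n$-cover $\mathcal F_0\subseteq\mathcal F$ in the supremum norm. Define

$$
\ell=\log\frac{20|\mathcal F_0|^3|\mathcal G||\Pi|}{\delta},\qquad \zeta=\sqrt{\frac{2\ell}{n}},\qquad k=\big\lceil (n/\ell)^{1/3}\big\rceil,
$$

$$
\tau=\frac{C_R\ell}{m}+C\zeta,\qquad \xi=2\sqrt k\,\zeta.
$$

Let $\mathcal H=\{f-f':f,f'\in\mathcal F_0\}$ and $\mathcal R=\{\min(f,1):f\in\mathcal F_0\}$. Let $\hat{\mathcal G}$ contain the members of $\mathcal G$ that fit all labels in $\mathcal D_R$. We write $\mathbb E_n$ for the average over $\mathcal D_{\mathcal A}$ and $\|\cdot\|_n$ for the empirical $L_2$ norm. A vector $w\in[0,C]^n$ assigns one weight to each sample.

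**Balanced weights.** Let $\hat{\mathcal P}^\pi f$ minimize $\mathbb E_n[(h(s,a)-\gamma f(s',\pi))^2]$ over $h\in\mathcal H$. Let $\mathcal W$ be the set of pairs $(\pi,w)\in\Pi\times[0,C]^n$ with

$$
\Big|\mathbb E_n[w(f-\hat{\mathcal P}^\pi f)]-\mathbb E_n[f(s,\pi)-\gamma f(s',\pi)]\Big|\le9CV\zeta\quad\text{for all }f\in\mathcal F_0.\tag{4}
$$

**Test functions.** For $x\in[0,\infty)^k$, let $\langle x\rangle$ be the average of its entries. Put $I=\{i:\kappa x_i>t\langle x\rangle\}$ and $q=|I|/k$, and define

$$
\phi_i(x)=\begin{cases}\kappa-t\langle x\rangle/x_i,& i\in I,\\0,& i\notin I,\end{cases}
\qquad
\psi_i(x)=\begin{cases}\max\{9q-8,0\}/q,& i\in I,\\ \min\{9,1/(1-q)\},& i\notin I.\end{cases}\tag{5}
$$

For each $(r_1,\dots,r_k)\in\mathcal R^k$ and each $i$, evaluate $\phi_i$ and $\langle\phi\rangle\psi_i/9$ at $x=(r_1(s,a),\dots,r_k(s,a))$. The resulting functions of $(s,a)$ form the class $\Phi$. They take values in $[0,1]$, and $|\Phi|\le2k|\mathcal F_0|^k$.

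**Version space.** Let $\mathcal V$ be the set of $(\pi,w,g,r)\in\mathcal W\times\hat{\mathcal G}\times\mathcal R$ with

$$
\mathbb E_n[w|g-g'|]\le\tau\quad\text{for all }g'\in\hat{\mathcal G},\tag{6}
$$

$$
|\mathbb E_n[\varphi(g-r)]|\le\xi\quad\text{and}\quad|\mathbb E_n[w\varphi(g-r)]|\le C\xi\quad\text{for all }\varphi\in\Phi.\tag{7}
$$

**The game.** The learner solves

$$
\hat\sigma\in\arg\max_{\sigma\in\Delta(\mathcal W)}\ \min_{(\pi',w',g,r)\in\mathcal V}\ \mathbb E_{(\pi,w)\sim\sigma}\,\mathbb E_n[(w-\kappa w')r]\tag{8}
$$

and returns the policy $\hat\pi$ of one pair drawn from $\hat\sigma$. If $\mathcal V$ is empty, it returns any policy.

#### 4.2.1 Theoretical Properties

**Theorem 4.1 (Upper bound).** *Suppose Assumption 3.1 holds and the learner is given $C,C_R\ge1$. With probability at least $1-\delta$ over the data, every $(C,C_R)$-covered $\pi^\star\in\Pi$ satisfies*

$$
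\mathbb E_{\hat\pi\sim\hat\sigma}J(\hat\pi)\ge\kappa(C)J(\pi^\star)-\frac1{1-\gamma}\left(41C\Big(\frac\ell n\Big)^{1/3}+\frac{73C}{1-\gamma}\sqrt{\frac\ell n}+\frac{9C_R\ell}{m}\right).
$$

The theorem also applies to trajectories, by keeping one transition from each at a geometrically distributed time.

The relative-pessimism version of MAHALO is never much worse than the behavioral policy (Li et al., 2023, Proposition 4.4). An elementary example shows that this property cannot be added to Theorem 4.1, since $\kappa(C)>1/C$ whenever $C>1$.

**Proposition 4.2 (Robust policy improvement limits the ratio).** *For each $C>1$ there are two three-state problems satisfying Assumption 3.1, with a $(C,1)$-covered policy $\pi^\star$, such that the following holds at all sample sizes. A learner with $\mathbb EJ(\hat\pi)\ge J(\mu)-\epsilon$ on the first has $\mathbb EJ(\hat\pi)\le(1/C+2\epsilon)J(\pi^\star)$ on the second.*

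**Summary.** Under Assumption 3.1 and known coverage bounds, $\kappa(C)$ is the optimal ratio for both transition and trajectory data. The reward coverage $C_R$ affects only the statistical error. We do not claim that the $n^{-1/3}$ rate is optimal, and we do not give an efficient method for solving (8).

## A Related Work

**Lower bounds for offline RL.** Foster et al. (2022) show that realizability and concentrability do not suffice without completeness. We borrow their device of hiding a random partition in a large state space. Jia et al. (2024) explain such bounds through state aggregation, and extend them to policy evaluation with trajectories by lengthening the MDP.

The closest lower bound is due to Liu et al. (2026). It also uses hidden groups of states, and has the same $\sqrt{|\mathcal S|}$ and exponential-in-horizon thresholds. It assumes completeness for the optimality operator and only partial coverage. That obstruction disappears under completeness for all policies in the class (Xie et al., 2021), or under all-policy coverage (Chen and Jiang, 2019). The instances of Corollary 3.4 have both properties, and they are hard because actions and rewards are recorded separately.

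**Learning from observations and unlabeled data.** Sun et al. (2019) and Song et al. (2024) learn from action-free data with the help of online interaction. Hu et al. (2023) analyze reward-free data in linear MDPs. Viano et al. (2026) prove that offline imitation is hard when only the expert's value function lies in a small class. In our instances the expert's policy also lies in a small class, and the obstacle is that its actions are missing.

**Approximation factors.** Amortila et al. (2023) find optimal approximation factors for misspecified linear value estimation. Their factors multiply an approximation error, whereas ours multiplies the return and the true values are exactly realizable. We know of no earlier determination of a competitive ratio for offline PLfO.

**Algorithmic tools.** Condition (4) combines sample-level balancing (Kallus, 2018) with the flow equations of minimax weight learning (Uehara et al., 2020). Condition (7) is a test of the multicalibration type (Hébert-Johnson et al., 2018). Building tests from several candidates at once follows Xie and Jiang (2021), who use pairs. Liu et al. (2026) also choose a policy mixture through a game over a confidence set. Our reduction to $k$ hypotheses is Maurey's sampling argument (Pisier, 1981).

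## B Theoretical Analysis of Calibrated Hedging

It suffices to prove Theorem 4.1 for a covered $\pi^\star\in\Pi$ of largest return. Let $w^\star=d^{\pi^\star}/\mu\in[0,C]$. We use the same symbol for its values on the sample.

### B.1 Concentration Analysis

By (2), each backup $\bar R+\mathcal P^\pi f$ is a limit of members of $\mathcal F$ on the support of $\mu$. Since $\mathcal F_0$ is finite, one of its members is within $1/n$ of the backup on that support. Taking $f=0$, and then taking differences, gives $r^\star\in\mathcal R$ and $h_{\pi,f}\in\mathcal H$ with

$$
|r^\star-\bar R|\le1/n,\qquad|h_{\pi,f}-\mathcal P^\pi f|\le2/n\qquad\text{on the support of }\mu.\tag{9}
$$

We will use $1/n\le\zeta$ without comment.

**Lemma B.1.** *With probability at least $1-\delta$, the following hold for all $\pi\in\Pi$, $f\in\mathcal F_0$, $g\in\hat{\mathcal G}$ and $\varphi\in\Phi$.*

- (a) $\|\hat{\mathcal P}^\pi f-\mathcal P^\pi f\|_n\le7V\zeta$.
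- (b) $|\mathbb E_n[f(s,\pi)-\gamma f(s',\pi)]-(1-\gamma)f(d_0,\pi)|\le V\zeta$.
- (c) $|\mathbb E_n[w(f-\mathcal P^\pi f)]-(1-\gamma)f(d_0,\pi)|\le CV\zeta$ *when $(\pi,w)$ is $(\pi^\star,w^\star)$ or $(\mu,\mathbf 1)$.*
- (d) $\mathbb E_n[w^\star|g-R|]\le\tau$.
- (e) $|\mathbb E_n[\varphi(R-r^\star)]|\le\xi$ *and* $|\mathbb E_n[w^\star\varphi(R-r^\star)]|\le C\xi$.

*Proof.* (a) Fix $\pi$ and $f$, and write $h^\circ=h_{\pi,f}$ and $y=\gamma f(s',\pi)$. Given the sampled state-action pairs, the variables $y-\mathcal P^\pi f$ are independent and centered, and each lies in an interval of length $V$. For each $h\in\mathcal H$, Hoeffding's inequality gives

$$
\mathbb E_n[(h-h^\circ)(y-\mathcal P^\pi f)]\le\tfrac12V\zeta\,\|h-h^\circ\|_n
$$

except with probability $e^{-\ell}$. The union over $(\pi,f,h)$ costs at most $\delta/20$. Optimality of $\hat h=\hat{\mathcal P}^\pi f$ and (9) then give

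$$
\|\hat h-h^\circ\|_n^2\le2\,\mathbb E_n[(\hat h-h^\circ)(y-h^\circ)]\le(V\zeta+4/n)\|\hat h-h^\circ\|_n.
$$

Hence $\|\hat h-\mathcal P^\pi f\|_n\le V\zeta+6/n\le7V\zeta$.

For the other parts, recall that an average of $n$ independent variables in $[-b,b]$ deviates from its mean by more than $b\sqrt j\,\zeta$ with probability at most $2e^{-j\ell}$.

(b), (c) The means are given by (1). Take $j=1$, with $b=V$ and $b=CV$ respectively. The union bounds cost $2\delta/20$ and $4\delta/20$.

(d) A reward with $\nu(g\ne R)>\ell/m$ belongs to $\hat{\mathcal G}$ with probability at most $e^{-\ell}$. For any other reward, coverage gives $\mathbb E_\mu[w^\star|g-R|]\le C_R\ell/m$. Apply the deviation bound to every $g\in\mathcal G$ with $b=C$ and $j=1$. The total cost is $3\delta/20$.

(e) Both $\varphi(R-\bar R)$ and $w^\star\varphi(R-\bar R)$ have mean zero. Apply the deviation bound with $j=k$, and then use (9). The cost is $4|\Phi|e^{-k\ell}\le8k(\delta/20)^k\le8\delta/20$. ∎

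**Lemma B.2.** *On the event of Lemma B.1, $(\mu,\mathbf 1)\in\mathcal W$ and $(\pi^\star,w^\star,R,r^\star)\in\mathcal V$. Moreover, every $(\pi,w)\in\mathcal W$ satisfies*

$$
|\mathbb E_n[wr^\star]-(1-\gamma)J(\pi)|\le21CV\zeta.\tag{10}
$$

*Proof.* Parts (a)–(c) give (4) for both pairs. Parts (d) and (e) give (6) and (7).

For (10), choose $f\in\mathcal F_0$ within $1/n$ of $Q^\pi$. Since $Q^\pi-\mathcal P^\pi Q^\pi=\bar R$, we have $|r^\star-(f-\mathcal P^\pi f)|\le3/n$ on the sample. Apply (a), (4), (b) and $|f(d_0,\pi)-J(\pi)|\le1/n$ in turn. The left side of (10) is at most

$$
3C/n+7CV\zeta+9CV\zeta+V\zeta+1/n\le21CV\zeta.\qquad∎
$$

Note that (10) holds whether or not $\pi$ is covered.

### B.2 Auxiliary Lemmas

The first lemma is where the formula for $\kappa$ comes from.

**Lemma B.3.** *For all $v\in[0,1]$, we have $C\kappa v\le(2-v)(1-t+Ctv^2)$.*

*Proof.* Let $c=\sqrt C$. Expanding shows that the right side minus the left side equals

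$$
\frac{2C}{C+8}(1-v)(1-2v)^2\quad\text{if }C\le4,\qquad\frac{(cv-1)^2(2c-2-cv)}{2c-1}\quad\text{if }C\ge4.
$$

Both are nonnegative on $[0,1]$, the second because $c\ge2$. ∎

The second lemma gives the properties of the test functions.

**Lemma B.4.** *For every $x\in[0,\infty)^k$, the multipliers (5) satisfy $\phi_i\in[0,1]$, $\psi_i\in[0,9]$, $\langle\psi\rangle=1$, and*

$$
\kappa x_i-t\langle x\rangle\le\phi_ix_i,\qquad C\langle\phi\rangle\langle\psi x\rangle\le(1-t)\langle x\rangle,\tag{11}
$$

*where $\psi x$ is the entrywise product.*

*Proof.* Everything but the last inequality is immediate from (5). That inequality is trivial if $I$ is empty.

Otherwise, since the multipliers are invariant under scaling, rescale $x$ so that its average over $I$ is 1. Let $y$ be its average outside $I$, with $y=0$ if $q=1$. Entries outside $I$ are smaller than those inside, so $y\in[0,1]$. Put $z=\langle x\rangle=q+y-qy\le1$. By Jensen's inequality, the average of $1/x_i$ over $I$ is at least 1, so

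$$
0<\langle\phi\rangle\le q(\kappa-tz).
$$

*Case $q\le8/9$.* Here $\langle\psi x\rangle=y$. Let $v=\sqrt{qy}$, so that $z\ge v(2-v)$. Multiplying Lemma B.3 by $v$ gives $C\kappa v^2\le z(1-t+Ctv^2)$. Therefore

$$
C\langle\phi\rangle\langle\psi x\rangle\le Cv^2(\kappa-tz)\le(1-t)z.
$$

*Case $q>8/9$.* Here $z\in(8/9,1]$ and $\langle\psi x\rangle=9q-8+9(1-q)y=9z-8$. Lemma B.3 at $v=1/2$ and $v=1$ says that

$$
C(\kappa-tu)\le(1-t)(9-8u)
$$

holds at $u=3/4$ and $u=1$. Both sides are affine in $u$, so it holds at $u=z$. Therefore

$$
C\langle\phi\rangle\langle\psi x\rangle\le(1-t)(9-8z)(9z-8)=(1-t)\big(z-72(1-z)^2\big)\le(1-t)z.\qquad∎
$$

### B.3 Main Results

We bound the value of the game by a deterministic argument, and then deduce the theorem.

**Proposition B.5.** *If $(\mu,\mathbf 1)\in\mathcal W$ and $\mathcal V\neq\emptyset$, the value of (8) is at least $-(C/k+9\tau+10C\xi)$.*

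*Proof.* First fix any $k$ hypotheses $(\pi_i,w_i,g_i,r_i)\in\mathcal V$, with repetitions allowed. Evaluate the multipliers at $(r_1(s,a),\dots,r_k(s,a))$, and let $\tilde g=\frac1k\sum_j\psi_jg_j\ge0$. Since $\langle\psi\rangle=1$ and $\psi_j\le9$, we have $|g_i-\tilde g|\le\frac9k\sum_j|g_i-g_j|$. For each $i$,

$$
\begin{aligned}
\mathbb E_n[w_i(\kappa r_i-t\langle r\rangle)]
&\le\mathbb E_n[w_i\phi_ir_i]&&\text{by (11)}\\
&\le\mathbb E_n[w_i\phi_ig_i]+C\xi&&\text{by (7)}\\
&\le\mathbb E_n[w_i\phi_i\tilde g]+9\tau+C\xi&&\text{by (6)}\\
&\le C\,\mathbb E_n[\phi_i\tilde g]+9\tau+C\xi&&\text{as }w_i\le C.
\end{aligned}
$$

Next apply (7) to each hypothesis $j$ with the test $\langle\phi\rangle\psi_j/9$, and then use (11):

$$
C\,\mathbb E_n[\langle\phi\rangle\tilde g]\le C\,\mathbb E_n[\langle\phi\rangle\langle\psi r\rangle]+9C\xi\le(1-t)\mathbb E_n[\langle r\rangle]+9C\xi.
$$

Averaging the first display over $i$ and inserting the second yields

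$$
(1-t)\mathbb E_n[\langle r\rangle]+t\,\mathbb E_n[\langle w\rangle\langle r\rangle]-\kappa\,\mathbb E_n[\langle wr\rangle]\ge-9\tau-10C\xi.\tag{12}
$$

Now let $\lambda$ be a finitely supported distribution on $\mathcal V$, and let $w_\lambda$ and $r_\lambda$ be the means of $w$ and $r$ under it. Draw the $k$ hypotheses independently from $\lambda$. Separating the diagonal terms shows that the expectation of $\langle w\rangle\langle r\rangle$ is at most $w_\lambda r_\lambda+C/k$. Taking expectations in (12) gives

$$
\mathbb E_n[(1-t+tw_\lambda)r_\lambda]-\kappa\,\mathbb E_\lambda\mathbb E_n[wr]\ge-(C/k+9\tau+10C\xi).
$$

The left side is the payoff against $\lambda$ of the following strategy: play $(\mu,\mathbf 1)$ with probability $1-t$, and otherwise play the pair $(\pi,w)$ of a hypothesis drawn from $\lambda$.

Finally, $\mathcal W$ is a finite union of polytopes indexed by $\pi$, and $\mathcal V$ is a finite union of polytopes indexed by $(\pi,g,r)$. The payoff is affine in each player's weights. Both players can therefore be restricted to vertices, and von Neumann's minimax theorem gives the claim. ∎

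**Proof of Theorem 4.1.** The bound is trivial for $n<\ell$, so let $n\ge\ell$. Work on the event of Lemma B.1. By Lemma B.2, the minimum in (8) includes $(\pi^\star,w^\star,R,r^\star)$. Proposition B.5 and two uses of (10) give

$$
(1-\gamma)\big(\kappa J(\pi^\star)-\mathbb E_{\hat\sigma}J(\hat\pi)\big)\le C/k+9\tau+10C\xi+42CV\zeta.
$$

Since $(n/\ell)^{1/3}\le k\le2(n/\ell)^{1/3}$, we have $\xi\le4(\ell/n)^{1/3}$. The right side is thus at most $41C(\ell/n)^{1/3}+51CV\zeta+9C_R\ell/m$. It remains to note that $51\sqrt2<73$. ∎

## C Lower Bounds

### C.1 Construction and Technical Lemmas

Fix positive integers $K$ and $b$ with $p=b/K\le1/2$, and set

$$
p'=\frac{p-p^L}{1-p^L}\in[0,p].
$$

For $\theta\in\mathbb Z_K$, let $B_\theta=\{\theta,\dots,\theta+b-1\}\subseteq\mathbb Z_K$ be the set of good arms.

**States.** Layer 0 contains only the initial state, which has type $+$. Each of layers $1,\dots,L$ has $2N$ states, described by a type in $\{+,-\}$ and an index in $[N]$. The learner sees only their names, which are assigned by an unknown bijection onto $[2N]$ in each layer. The terminal layer contains $o_\star$ and $o_a$ for $a\in\mathbb Z_K$. Terminal states are absorbing and have one action. A problem is specified by $\theta$ and the $L$ bijections.

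**Transitions.** Layers $0,\dots,L-1$ have two actions. *Keep* preserves the type. *Redraw* makes the next type $+$ with probability $p'$. In both cases the next index is uniform.

In layer $L$ the actions are the arms $a\in\mathbb Z_K$. A good arm leads to $o_\star$ from type $+$ and to $o_a$ from type $-$. Any other arm leads to $o_\star$ with probability $p$ and to $o_a$ otherwise.

**Rewards.** The reward $R_\theta$ is 1 on transitions from layer $L$ to $\{o_\star\}\cup\{o_a:a\in B_\theta\}$, and 0 elsewhere.

**Policies and classes.** The expert $\pi^\star=\pi_\theta$ always keeps and then pulls a uniform arm from $B_\theta$. It generates the reward data. The policy $\mu$ keeps with probability $p$ and pulls a uniform arm from $\mathbb Z_K$. Let $\mathcal G=\{R_\theta\}_\theta$ and $\Pi=\{\mu\}\cup\{\pi_\theta\}_\theta$. Let $\mathcal F$ contain all $[0,V]$-valued functions of the layer and the action.

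**Lemma C.1.** *Each problem satisfies Assumption 3.1. The expert is optimal and $(p^{-2},1)$-covered, with $J(\pi^\star)=\gamma^L$ and $J(\mu)=(2p-p^2)\gamma^L$. If $b=1$, then $d^\pi\le p^{-2}\mu$ for every policy $\pi$.*

*Proof.* In layer $L$,

$$
\bar R_\theta(s,a)=p+(1-p)\mathbf 1\{a\in B_\theta\},\tag{13}
$$

and the mean reward is zero elsewhere. This gives the returns and optimality. Policies in $\Pi$ depend only on the layer, so their backups map the closed set $\mathcal F$ into itself. Their fixed points $Q^\pi$ also lie in $\mathcal F$.

Under $\mu$, the type in layer $h$ is $+$ with probability $p^h+(1-p^h)p'$. This is at least $p$, with equality at $h=L$. Hence each arm reaches $o_\star$ with probability exactly $p$.

Under any policy, the index is uniform given the type. The expert visits only $+$ states and $o_\star$, so its state ratio is at most $1/p$. Its action ratio is also at most $1/p$. Reward coverage holds with $C_R=1$ because the expert generates $\nu$.

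Now let $b=1$, so that $\mu$ gives every action probability at least $p$. Under any action, type $+$ is followed by type $+$ with probability at least $p'$. The state ratio of any policy at a $-$ state in layer $h\ge1$ is therefore at most

$$
\frac{1-p'^{\,h}}{(1-p^h)(1-p')}=\frac{\sum_{j<h}p'^{\,j}}{1-p^h}\le\frac1{1-p}\le\frac1p.
$$

The ratio at $+$ states is again at most $1/p$. Finally, $\mu$ reaches each terminal state with probability at least $p(1-p)\ge p^2$. ∎

Draw $\theta$ and the bijections independently and uniformly. Generate the data, run the learner, and let $\hat a$ be the arm pulled in one evaluation trajectory of $\hat\pi$. Put $M=n+m+1$, and let

$$
\Delta=\frac{LM^2}{2N}\ \ \text{for transition data},\qquad\Delta=\frac{LM^2}{2N}+\frac n{2^{L+1}}\ \ \text{for trajectory data}.
$$

**Lemma C.2.** *The law of $(\theta,\hat a)$ is within total variation $\Delta$ of a law under which $\theta$ is uniform and independent of $\hat a$.*

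*Proof.* We may assume $\Delta<1$, so that $M\le2N$. A transition sample can be generated by drawing a trajectory and revealing step $h$ with probability $(1-\gamma)\gamma^h$. In either data model, the experiment thus involves $M$ trajectories.

Generate the bijections lazily: on its first visit, a state receives a uniform unused name. Compare this with an ideal experiment in which *every* visit receives a uniform unused name. The two can be coupled to agree unless two trajectories draw the same index in some layer. That event has probability at most $LM^2/(2N)$.

In the ideal experiment, the names are independent of $\theta$ and of the rest of the data. Before its arm is pulled, the evaluation trajectory reveals only further names and the policy's own actions. So $\hat a$ is a function of the data with names erased, together with independent randomness. It remains to study the erased data given $\theta$.

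The expert always reaches $o_\star$, and its actions are not recorded. The erased reward data therefore has the same law for all $\theta$.

For a single behavioral transition, the layer and the action do not depend on $\theta$. By the proof of Lemma C.1, arm $a$ leads to $o_\star$ with probability $p$ and to $o_a$ otherwise. This also fixes the law of samples from the terminal layer. The erased transitions are thus independent of $\theta$, which proves the claim for transition data.

For a whole behavioral trajectory, compare with the law in which the actions follow $\mu$, and the outcome is $o_\star$ with probability $p$ and $o_a$ otherwise, whatever the actions were. This law does not depend on $\theta$. The true law differs from it only when the arm is good, which has probability $p$. In that case, $o_\star$ has probability 1 if all $L$ earlier actions were *keep*, and probability $p'$ otherwise. The total variation distance is

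$$
p\big[p^L(1-p)+(1-p^L)(p-p')\big]=2p(1-p)\,p^L\le2^{-L-1}.
$$

Summing over the $n$ trajectories completes the proof. ∎

### C.2 Proof of Theorem 3.3

**The case $C\ge4$.** Each arm lies in $B_\theta$ for a fraction $p$ of the values of $\theta$. By (13) and Lemma C.2, the average over the family satisfies

$$
\frac{\mathbb EJ(\hat\pi)}{\gamma^L}=p+(1-p)\Pr(\hat a\in B_\theta)\le2p-p^2+\Delta.
$$

Some problem in the family therefore obeys the same bound.

Take $K=2\lceil1/\eta\rceil$ and $b=\lceil K/\sqrt C\rceil\le K/2$. Then $1/\sqrt C\le p\le1/\sqrt C+\eta/2$, so $p^{-2}\le C$ and $2p-p^2\le\kappa(C)+\eta$. If $\sqrt C$ is an integer, we may instead take $K=\sqrt C$ and $b=1$, which gives $2p-p^2=\kappa(C)$. Lemma C.1 supplies the remaining claims.

**The case $1<C<4$.** Start from the construction with $K=2$ and $b=1$, and let $\alpha=(C-1)/3$. Add a new initial state, in a layer of its own, with two actions:

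- *Enter* leads to the old initial state.
- *Gamble* leads there with probability $\alpha$. Otherwise it pays $\frac34\gamma^{L+1}$ and moves to a new exit state in the terminal layer.

The expert gambles, and $\mu$ gambles with probability $1/C$. Assumption 3.1 holds as before.

The policy $\mu$ reaches the old initial state with probability $\alpha/C+1-1/C=4\alpha/C$, while the expert does so with probability $\alpha$. The density ratio on the old states is thus at most $(C/4)\cdot4=C$. It is also at most $C$ on the two new states, so the expert is $(C,1)$-covered. The returns are

$$
J(\pi^\star)=\gamma^{L+1}\Big(\alpha+\frac34(1-\alpha)\Big)=\gamma^{L+1}\,\frac{C+8}{12},\qquad J(\mu)=\frac34\gamma^{L+1}.
$$

Let $Z=3/4$ if the evaluation trajectory exits, and $Z=\frac12+\frac12\mathbf 1\{\hat a=\theta\}$ otherwise. Then $\mathbb EJ(\hat\pi)=\gamma^{L+1}\mathbb EZ$. The new transitions and rewards do not depend on $\theta$. Hence the proof of Lemma C.2 applies with "exit" as an extra value of $\hat a$.

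Under independence, $\mathbb EZ=3/4$. Since $Z\in[0,1]$, some problem in the family has

$$
\frac{\mathbb EJ(\hat\pi)}{J(\pi^\star)}\le\frac{12}{C+8}\Big(\frac34+\Delta\Big)\le\frac9{C+8}+2\Delta.\qquad∎
$$

### C.3 Proofs of Corollary 3.4 and Proposition 4.2

**Proof of Corollary 3.4.** Use the family with $C=4$, $K=2$ and $b=1$. A ratio of $4/5$ requires the error terms of Theorem 3.3 to sum to at least $1/20$.

For transitions, take $L=1$. Then $|\mathcal S|=2N+4$, and we need $n+m+1\ge\sqrt{N/20}$.

For trajectories, take $L=\lfloor1/(1-\gamma)\rfloor$ and $N\ge L4^L$. With $x=(n+m+1)/2^L$, we need $x^2+x\ge1/20$, and so $x\ge1/25$.

In both cases $J(\pi^\star)=\gamma^L\ge\gamma^{1/(1-\gamma)}\ge1/4$. ∎

**Proof of Proposition 4.2.** The initial state has two actions, which lead to different absorbing states. The first transition pays $1/2$. The second pays 1 in the first problem and 0 in the second. All other rewards are zero, and $\mathcal F$ contains every $[0,V]$-valued function. The policy $\pi^\star$ takes the first action and generates the reward data. The policy $\mu$ takes the first action with probability $1/C$. Let $\Pi=\{\mu,\pi^\star\}$, and let $\mathcal G$ contain the two rewards.

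The data has the same law in both problems, so the learner takes the first action with the same overall probability $z$. The guarantee on the first problem reads $1-z/2\ge1-1/(2C)-\epsilon$, which gives $z\le1/C+2\epsilon$. On the second problem, $\mathbb EJ(\hat\pi)=zJ(\pi^\star)$. ∎
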